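# Lower Bounds and Matching Simulations for Mini-Batch SGD with Limited Gradient Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can be learned by SGD with batch size $b$ when its gradients are known only to precision $\rho$? For $n$-bit inputs, Abbe, Kamath, Malach, Sandon and Srebro showed that it matches PAC learning if $b<1/(8\rho)$ and statistical query (SQ) learning if $b=\omega(\log n)/\rho^2$. They left the range in between open.

We identify the learning model that occupies this range. For $b\ge\rho^{-1}\ln n$, SGD is equivalent, up to constants in the parameters, to a learner that has statistical queries and a sample in which an adversary has replaced a $b\rho^2/\ln n$ fraction of the examples. When the learner may choose its precision, this is an exact equality of learnability classes, both for general differentiable models and for polynomial-size neural networks. In that setting, the full power of PAC learning persists up to $b=\rho^{-\alpha}$ for every $\alpha<2$. At exponent two there is a strict infinite hierarchy between PAC and SQ. Our simulation, REBAR, uses a decoder resembling multi-round residual compression from distributed optimization to recover most of a mini-batch from one rounded gradient.

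## 1 Introduction

Modern training uses large mini-batches and short number formats. Both weaken the trace that an individual example leaves in a gradient. Optimization theory measures the cost in iterations. Learning theory asks whether some problems become unlearnable altogether, whichever model is trained.

Abbe et al. [1] formalized this question with batch size $b$ and worst-case rounding at precision $\rho$. If $b<1/(8\rho)$, a single example is visible in the gradient, and SGD can simulate every sample-based learner. If $b=\omega(\log n)/\rho^2$, rounding can hide all sampling fluctuations, and SGD is confined to statistical queries. Their characterization explicitly excludes the regime between $1/\rho$ and $\log(n)/\rho^2$. For eight-bit gradients, this regime runs from tens of examples to beyond sixty thousand.

Locating the points where the two known equivalences fail would still leave the interior undescribed. We therefore ask:

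*Which learning model is equivalent to SGD at intermediate batch sizes?*

**Table 1.** Problems learnable by SGD when the learner chooses an inverse-polynomial precision $\rho$ and must use batch size $b(n,\rho)$. Every row holds for general differentiable models. It also holds for neural networks, compared with polynomial-time learners.

| Source | Batch size | Equivalent model |
|---|---|---|
| [1] | $b<1/(8\rho)$ | PAC |
| **Corollary 2** | $b\le \mathrm{poly}(n)\,\rho^{-\alpha}$, $\alpha<2$ | **PAC** |
| **Corollary 1** | $b=\lceil(\eta\rho^{-2}+\rho^{-1})\ln n\rceil$ | **SQ plus samples with nasty noise of order $\eta$** |
| [1] | $b=\omega(\log n)/\rho^2$ | SQ |

### 1.1 Main Results

- We prove that every polynomial-size SGD method with $b\rho\ge\ln n$ can be simulated from statistical queries and a sample corrupted at rate $\Omega(b\rho^2/\log n)$ (Theorem 1).
- We propose REBAR (**re**sidual **ba**tch **r**ecovery). It lets SGD simulate every such learner that tolerates corruption rate $O(\rho+b\rho^2/\log n)$ (Theorem 3). The two rates match, including the logarithm.
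- We deduce the equalities in Table 1 and an equivalence at fixed precision (Corollaries 1–3). One extra bit of precision thus pays for a fourfold increase in batch size.
- We show that increasing $b\rho^2$ by any unbounded factor inside this regime loses learning power (Theorem 2 and Corollary 4). If one-way functions exist, the loss is from near-perfect prediction to no advantage at all.

### 1.2 Related Works

**Differentiable learning.** Abbe and Sandon [2] proved that single-example SGD is universal. The closest work is [1], whose model and compiler from queries to gradient steps we use. Its large-batch theorem was applied to random features in [3]. Barzilai and Shamir [4] discuss the limits of SQ as a model of ordinary SGD. Our results concern the worst-case rounding model of [1].

**Residual compression.** Huang, Chen, Yin and Yuan [5] obtain nearly optimal distributed optimization through a module called FCC. It applies a contractive compressor repeatedly to its own residual, so that the error decays geometrically. Our decoder has the same form. In our setting nobody holds the vector to be compressed, but rounded measurements suffice to run the recursion down to a noise floor. Our lower bound uses a correction reminiscent of error compensation [6].

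**Reconstruction.** Recovering a database from noisy sums goes back to Dinur and Nissim [7]; see also [8]. Their linear-programming approach could replace our iteration, which is a form of matching pursuit [9]. Lemma 3 is an explicit version of a known property of random sign polytopes [10], proved with a partition idea from [11]. Combining hashing with codes is standard in sparse recovery [12].

**Learning with corruption.** Statistical queries are due to Kearns [13], and nasty noise to Bshouty, Eiron and Kushilevitz [14]. We also borrow subsampling against adaptive adversaries [15], Newman's fixing of random coins [16], randomly shifted rounding [17], and multiplicative weights for answering queries [18, 19]. Our hard problems adapt Feldman's finite-field line problem [19].

## 2 Problem Setup

Examples $z=(x,y)$ lie in $\mathcal Z=\{0,1\}^n\times\{0,1\}$ and follow a distribution $D$. The loss of a predictor is $\mathcal L_D(f)=\mathbb E\,\frac12(f(x)-y)^2$. Clipping $f$ to $[0,1]$ cannot increase the loss and places it in $[0,1/2]$. For a distribution or sample $P$, we write $P\phi$ for the mean of $\phi$.

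Throughout, $\rho\le1/16$ is a power of two and $\Gamma=\rho\mathbb Z\cap[-1,1]$. We allow uniform draws from finite sets, which fair bits simulate with exponentially small error.

**Gradient methods.** Let $f_w$, $w\in\mathbb R^p$, be a differentiable model. Let $\Phi_w(z)$ be the gradient of its loss on $z$, clipped entrywise to $[-1,1]$.

**Definition 1 (bSGD [1]).** A $\mathrm{bSGD}(b,\rho)$ method $A$ initializes $w_0$ from $r$ random bits and performs $T$ updates $w_{t+1}=w_t-\lambda g_t$. The batches $S_t\sim D^b$ are independent. An execution is *valid* if, for every $t$,
$$g_t\in\Gamma^p,\qquad \|g_t-S_t\Phi_{w_t}\|_\infty\le 3\rho/4. \tag{1}$$
The error is $\mathrm{err}(A,D)=\mathbb E\sup\mathcal L_D(f_{w_T})$, with the supremum over valid executions.

If a required gradient does not exist, [1] allows any update, and we set $\Phi_w(z)=0$. Because the supremum is inside the expectation, the rounding may depend on the initialization and on all batches.

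**Corrupted samples with queries.** An *$\eta$-adversary* is a joint law of $Z,Z'\in\mathcal Z^M$ with two properties. First, $Z\sim D^M$. Second, the number of positions where $Z$ and $Z'$ differ is stochastically dominated by $\mathrm{Bin}(M,\min\{\eta,1\})$. This is nasty noise [14].

**Definition 2 (NSQ).** An $\mathrm{NSQ}(\eta,\tau)$ method receives $Z'$ and independent coins. It adaptively asks queries $\phi:\mathcal Z\to[-1,1]$, receives answers within $\tau$ of $D\phi$, and outputs $f$. Its error is
$$\sup_{\eta\text{-adversaries}}\ \mathbb E\ \sup_{\text{valid answers}}\mathcal L_D(f).$$

For $\eta\ge1$ this is SQ learning. For $\eta=0$ and no queries it is PAC learning.

**Learnability classes.** The *size* of a method bounds its numbers of steps, weights, coins, examples and queries, as well as $1/\rho$ or $1/\tau$. An NSQ method is *efficient* if it runs in polynomial time and its queries and predictor can be evaluated in polynomial time. A bSGD method is *efficient* if it is a polynomial-size neural network with the piecewise linear activation of [1]. As in [1], its initialization, outputs and gradients are taken to be computable in polynomial time.

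A problem is a sequence of sets of distributions indexed by $n$. It is *learnable* if every inverse-polynomial error can be attained on all its distributions, for large $n$, by methods of polynomial size. We use two kinds of classes:

- $\mathrm{bSGD}[b]$ allows any inverse-polynomial $\rho$, with prescribed batch size $b(n,\rho)$, as in [1].
- $\mathrm{NSQ}[\eta]$ allows any inverse-polynomial tolerance and noise rate $c\eta(n)$. The constant $c>0$ may depend on the problem and the target error, but not on $n$.

**Batch queries.** An *alternating batch-query method* asks one vector query $\Phi:\mathcal Z\to[-1,1]^p$ per round. The query vanishes on label $0$ in odd rounds and on label $1$ in even rounds. The answer is within a tolerance, in $\ell_\infty$, of $S\Phi$ for a fresh $S\sim D^b$. Error is again the expectation of the supremum over valid answers.

**Fact 1 (the batch-query simulation of [1]).** *For every alternating batch-query method with batch size $b$ and tolerance $4\rho$, there is a $\mathrm{bSGD}(b,\rho)$ method of polynomially related size whose error is no larger on any distribution. If the first method runs in polynomial time, the second is efficient.*

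## 3 Lower Bounds

### 3.1 SGD Tolerates Corrupted Samples

**Theorem 1 (Simulating SGD).** *Let $A$ be a $\mathrm{bSGD}(b,\rho)$ method with $T$ steps and $p$ weights. Let $\beta\in(0,1)$ and $\eta>0$ satisfy*
$$b\rho\,\ln\Big(1+\frac{\rho}{16\eta}\Big)\ge64\ln\frac{16Tp}{\beta}. \tag{2}$$

*(a) There is an $\mathrm{NSQ}(\eta,\rho/48)$ method with error at most $\mathrm{err}(A,D)+\beta$ for every $D$. Its size is polynomial in $n,1/\eta,1/\beta$ and the size of $A$.*

*(b) If $A$ is efficient, the same error is attained in time polynomial in these quantities, with tolerance $\Theta(\beta\rho/(Tp))$.*

The proof is in Appendix A.2.

**The effective noise rate.** Define $\eta^\star=b\rho^2/\ln n$. If $b\rho\ge\ln n$, then $\rho\le\eta^\star$, and concavity of the logarithm gives
$$b\rho\ln(1+\rho/s)\ \ge\ \ln n\cdot\ln(1+\eta^\star/s)\qquad\text{for all }s>0. \tag{3}$$
For polynomial $Tp/\beta$, condition (2) therefore holds with $\eta=c\eta^\star$ for some constant $c>0$.

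This rate can be much larger than $\rho$, so the corruption can move a gradient by many rounding units. Statistical queries remove that bias. The remaining fluctuation has order $\sqrt{\eta\log(n)/b}$ and fits within the rounding error.

**Consistency with previous works.** If $b\rho^2=\omega(\log n)$, we may take $\eta=1$ and recover the SQ simulation of [1].

### 3.2 Problems with a Prescribed Noise Threshold

**Theorem 2 (Hard problems).** *Let $\gamma(n)\le1$ be a power of two with $1/\gamma$ polynomially bounded. There are realizable problems $\mathcal P_\gamma$ and, if one-way functions secure against polynomial-size circuits exist, $\mathcal P'_\gamma$, with the following properties.*

*(a) Both have efficient NSQ learners with noise rate $\gamma/10$, no queries, and negligible error.*

*(b) Suppose $b\rho\ge\ln n$ and $\eta^\star=\omega(\gamma)$. Every polynomial-size $\mathrm{bSGD}(b,\rho)$ method has worst-case error at least $\gamma/8-n^{-\omega(1)}$ on $\mathcal P_\gamma$. Every efficient one has worst-case error at least $1/8-n^{-\omega(1)}$ on $\mathcal P'_\gamma$.*

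The proof is in Appendix A.3. Note that the constant predictor $1/2$ has loss $1/8$.

## 4 REBAR: A Matching Simulation

We now show that SGD can produce a corrupted sample at the rate appearing in Theorem 1.

### 4.1 Residual Decoding

Fix integers $N,\ell\ge1$. Let the dictionary $\mathcal A\subseteq\{\pm1\}^N$ consist of all vectors
$$a_i=\sigma_{g(i)}\chi(i).$$
Here $\sigma\in\{\pm1\}^\ell$, the map $g:[N]\to[\ell]$ ranges over a hash family with collision probability at most $1/\ell$, and $\chi$ ranges over a four-wise independent family of uniform signs. Standard families give $|\mathcal A|\le2^\ell\,\mathrm{poly}(N,\ell)$.

Projection onto the best-aligned vector of $\mathcal A$ is a contractive compressor. Algorithm 1 runs the FCC recursion of [5] with this compressor, using noisy inner products.

> **Algorithm 1: Residual decoding**
>
> **Input:** $\xi>0$ and numbers $m_a$ with $|m_a-\langle a,v\rangle|\le\xi$ for all $a\in\mathcal A$, where $v\in\mathbb Z^N$ is unknown.
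> 1. Set $\tilde v=0$.
> 2. Find $a$ maximizing $m_a-\langle a,\tilde v\rangle$, and call the maximum $\theta$.
> 3. If $\theta>3\xi$, set $\tilde v\leftarrow\tilde v+\theta a/N$ and return to step 2.
> 4. Output the nearest integer vector $\hat v$ to $\tilde v$.

**Lemma 1 (Decoding property).** *Algorithm 1 stops after $O(N\log(2+N\|v\|_2/\xi))$ rounds, and*
$$\|\hat v-v\|_1\le48\xi+2304\,\xi^2/\ell.$$

Hashing and coding extend this to the exponentially large domain $\mathcal Z$. We identify a multiset with its histogram.

**Lemma 2 (Batch recovery).** *Fix a label $\bar y$ and a map $h:\mathcal Z\to[N]$. There is one vector query supported on label $\bar y$, of dimension $O(n|\mathcal A|)$, with the following property. Let $S$ be a batch of size $b$ whose distinct elements have distinct hashes, and let $S^{\bar y}$ be its label-$\bar y$ part. From any answer with tolerance $4\rho$, one can compute a multiset $\hat S$ with*
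$$\|\hat S-S^{\bar y}\|_1\le C_1b\,(\rho+b\rho^2/\ell).$$
*Here $C_1$ is absolute, and the running time is $\mathrm{poly}(n,N,2^\ell,b,1/\rho)$.*

The proofs are in Appendices B.1 and B.2.

### 4.2 REBAR Algorithm

> **Algorithm 2: REBAR**
>
> **Input:** an NSQ method $A$ using $M$ examples; integers $J,N,K,J'$.
> 1. Draw $h:\mathcal Z\to[N]$ from a universal hash family.
> 2. For each label, apply Lemma 2 to $J$ fresh batches. Pool the outputs, then trim or pad them to a list $Y'$ of length $B=Jb$.
> 3. Run $K$ copies of $A$ with independent coins. Give each copy $M$ independent uniform draws from $Y'$.
> 4. To answer a query $\phi$, ask $\phi\mathbf 1_{y=1}$ and $\phi\mathbf 1_{y=0}$ on $J'$ fresh batches each. Add the two average answers and round to $\Gamma$.
> 5. Output the average of the $K$ clipped predictors.

**Theorem 3 (Simulating NSQ).** *There is an absolute constant $C_0$ such that the following holds for all $b,\rho,\ell$ and $\beta\in(0,1)$. Let*
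$$\eta\ge C_0(\rho+b\rho^2/\ell),\qquad\tau\ge10\rho.$$
*For every $\mathrm{NSQ}(\eta,\tau)$ method $A$, there is a $\mathrm{bSGD}(b,\rho)$ method with error at most $\mathrm{err}(A,D)+\beta$ for every $D$. Its size is polynomial in $n,b,1/\rho,2^\ell,1/\beta$ and the size of $A$. If these are polynomial in $n$ and $A$ is efficient, the bSGD method is efficient.*

The proof is in Appendix B.3.

## 5 Consequences

**Corollary 1 (Exact characterization).** *Let $\eta(n)$ and $1/\eta(n)$ be polynomially bounded, and put $b_\eta(n,\rho)=\lceil(\eta\rho^{-2}+\rho^{-1})\ln n\rceil$. Then*
$$\mathrm{bSGD}[b_\eta]=\mathrm{NSQ}[\eta].$$
*The equality also holds between the efficient classes.*

**Corollary 2 (Universality below exponent two).** *If $b(n,\rho)\le\mathrm{poly}(n)\rho^{-\alpha}$ for a constant $\alpha<2$, then $\mathrm{bSGD}[b]=\mathrm{PAC}$. The equality also holds between the efficient classes.*

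**Corollary 3 (Fixed precision).** *Let $b(n)$ and $1/\rho(n)$ be polynomially bounded, with $b\rho\ge\ln n$. For methods of polynomial size, and up to any inverse-polynomial additional error:*

- *$\mathrm{bSGD}(b,\rho)$ simulates $\mathrm{NSQ}(2C_0\eta^\star,10\rho)$. If $b\rho=\omega(\log n)$, any positive constant may replace $2C_0$.*
- *Every $\mathrm{bSGD}(b,\rho)$ method is simulated in $\mathrm{NSQ}(c\eta^\star,\rho/48)$ for some constant $c>0$.*

**Corollary 4 (Strict hierarchy).** *Let $\eta_1,\eta_2$ be as in Corollary 1, with $\eta_1=O(1)$ and $\eta_1=o(\eta_2)$. Then*
$$\mathrm{bSGD}[b_{\eta_2}]\subsetneq\mathrm{bSGD}[b_{\eta_1}].$$
*At a fixed inverse-polynomial precision, suppose $b_1=\omega(\rho^{-1}\log n)$, $b_1=O(\rho^{-2}\log n)$ and $b_2=\omega(b_1)$. Then some problem is learnable with batch size $b_1$ but not with $b_2$. Both statements also hold for efficient methods.*

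The proofs are in Appendix C.

**Remark 1.** Random label noise is a special case of nasty noise, and statistical queries can be answered from examples with random label noise [13]. By Theorem 1(b), a neural network that learns parities with $b\rho\ge\ln n$ therefore gives a polynomial-time learner for noisy parities at rate $\Omega(\min\{\eta^\star,1\})$.

**Remark 2.** Two gaps remain when the precision is fixed in advance. In the window $1/8\le b\rho=o(\log n)$, Theorems 1 and 3 apply but their noise rates do not match. For efficient methods, the noise rates match when $b\rho\ge\ln n$, but Theorem 1(b) uses a tolerance polynomially smaller than $\rho$. Neither gap affects Table 1.

## 6 Conclusion

At intermediate batch sizes, SGD with worst-case rounding is a learner with statistical queries and adversarially corrupted samples, and its noise rate is $b\rho^2/\log n$. Residual decoding gives one direction of this equivalence and bias compensation gives the other. Algorithms and hardness results for that model therefore transfer to differentiable learning. The gaps in Remark 2, and the analogous question for random rounding, are left open.

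## Appendix A: Lower Bounds

We use the following standard consequence of Hoeffding's lemma. If $\mathcal F$ is a finite family of $[0,1]$-valued functions and $\omega_1,\dots,\omega_K$ are i.i.d., then
$$\mathbb E\max_{F\in\mathcal F}\Big(\frac1K\sum_{j}F(\omega_j)-\mathbb EF\Big)\le\sqrt{\frac{\ln|\mathcal F|}{2K}}. \tag{4}$$

### A.1 Compensated Runs

Fix a bSGD method $A$. Let $\pi$ be a law of pairs $(z,z')$ with marginals $P,P'$ and $\pi(z\ne z')\le\gamma$. Let $G_0,\dots,G_{T-1}$ be fixed maps from scalar queries to reals, applied coordinatewise to vector queries.

A *compensated run* initializes as $A$ does. At step $t$, it draws $b$ independent pairs from $\pi$, forming batches $S_t$ and $S'_t$. It takes $g_t$ to be the point of $\Gamma^p$ nearest to
$$S'_t\Phi_{w_t}-P'\Phi_{w_t}+G_t(\Phi_{w_t}). \tag{5}$$
The run never looks at $S_t$.

Let $\mathcal E$ be the event that, for every $t$ and every coordinate $\phi$ of $\Phi_{w_t}$,
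$$|(S'_t\phi-S_t\phi)-(P'\phi-P\phi)|\le\rho/8.$$

**Proposition 1.** *We have*
$$\Pr(\mathcal E^c)\le2Tp\,\Big(1+\frac{\rho}{8\gamma}\Big)^{-b\rho/64}.$$
*If $\mathcal E$ holds and $\|G_t(\Phi_{w_t})-P\Phi_{w_t}\|_\infty\le\rho/8$ for all $t$, then the run is a valid execution of $A$ on the batches $S_t$.*

*Proof.* Condition on the steps before $t$, which fixes $\phi$. The variable $\phi(z')-\phi(z)$ has variance at most $4\gamma$ and differs from its mean by at most $4$. Apply Bennett's inequality with $(1+x)\ln(1+x)-x\ge\frac x2\ln(1+x)$. A sum of $b$ copies deviates from its mean by more than $s$ with probability at most
$$2\exp\Big(-\frac s8\ln\Big(1+\frac{s}{b\gamma}\Big)\Big).$$
Take $s=b\rho/8$ and sum over steps and coordinates.

Under the two stated conditions, (5) is within $\rho/4$ of $S_t\Phi_{w_t}$. Clipping to $[-1,1]$ cannot increase this distance, and rounding adds at most $\rho/2$. This gives (1). ∎

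### A.2 Proof of Theorem 1

**(Step 1: the sample.)** Let $\mathcal Q$ contain every coordinate of $\Phi_w$, for every $w$ reachable from an initialization by fewer than $T$ updates in $\Gamma^p$. Then
$$|\mathcal Q|\le Tp\,2^r(3/\rho)^{Tp}.$$

Call $(Z,Z')$ *good* if the two lists differ in at most $2\eta M$ positions and $|Z\phi-D\phi|\le\rho/16$ for all $\phi\in\mathcal Q$. By the Chernoff and Hoeffding bounds, a polynomial $M$ makes the pair good with probability at least $1-\beta/4$, for every $\eta$-adversary. We also require $(Tb)^2/M\le\beta/4$.

Let $\pi$ be uniform on the pairs $(z_i,z'_i)$. Given the maps $G_t$, a compensated run can be executed from $Z'$ alone. Its coins $\omega$ consist of an initialization and $Tb$ indices.

Let $W(Z,\omega)$ be the largest clipped loss over valid executions of $A$ with that initialization and the corresponding clean batches. Conditional on the indices being distinct, these batches are independent samples from $D^b$. Hence
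$$\mathbb EW\le\mathrm{err}(A,D)+\beta/4. \tag{6}$$

Fix a good pair and apply Proposition 1 with $\gamma=2\eta$. By (2), $\Pr(\mathcal E^c)\le\beta/8$ for any fixed maps $G_t$. Moreover, whenever
$$|G_t(\phi)-D\phi|\le\rho/16\quad\text{for all queries met in the run}, \tag{7}$$
the clipped output has loss at most $W+\mathbf 1_{\mathcal E^c}$.

It remains to construct the maps $G_t$. We cannot use the oracle's answers directly, because they may depend on $\omega$.

**(Step 2: part (a).)** Let $\tau=\rho/48$ and draw independent $\omega_1,\dots,\omega_K$. Maintain a distribution $H$ on $\mathcal Z$, initially uniform.

In a *pass*, execute all $K$ runs with $G_t(\phi)=H\phi$, and submit every query met to the oracle. If some answer $m$ has $|m-H\phi|>2\tau$, put $s=\operatorname{sign}(m-H\phi)$ and update
$$H(z)\ \propto\ H(z)e^{\tau s\phi(z)}.$$
Then start a new pass with the same coins. If there is no such answer, output the average of the $K$ clipped predictors.

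At an update, $s(D\phi-H\phi)>\tau$. By Hoeffding's lemma, $\mathrm{KL}(D\|H)$ decreases by
$$\tau sD\phi-\ln He^{\tau s\phi}\ \ge\ \tau s(D\phi-H\phi)-\tau^2/2\ \ge\ \tau^2/2.$$
There are therefore at most $U=2(n+1)/\tau^2$ updates. The final $H$ lies in a family of at most $(2|\mathcal Q|+1)^U$ distributions, and this family does not depend on the coins. In the last pass (7) holds, since $3\tau=\rho/16$.

Apply (4) to the indicators of $\mathcal E^c$, indexed by $H$. For a polynomial $K$, the expected maximum over $H$ of the fraction of runs in which $\mathcal E$ fails is at most $\beta/4$. By convexity of the loss, the error conditional on a good pair is at most $\mathbb E_\omega W+\beta/4$. Adding (6) and the probability of a bad pair proves (a).

**(Step 3: part (b).)** Put $\Delta=\rho/16$, $L=\lceil8Tp/\beta\rceil$ and $\tau=\Delta/(4L)$. Draw independent shifts $s_t$ uniformly from $\{j\Delta/L:0\le j<L\}$. The learner executes one run, rounding each oracle answer at step $t$ down to the grid $s_t+\Delta\mathbb Z$.

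Compare this with the ideal run in which $G_t(\phi)$ is $D\phi$ rounded down to the same grid. The ideal run satisfies (7). Conditioning on the shifts shows that $\Pr(\mathcal E^c)\le\beta/8$ for it.

The ideal queries at step $t$ are independent of $s_t$. For each such query, at most one of the $L$ shifts puts a grid point within $\tau$ of $D\phi$. So, except with probability $Tp/L\le\beta/8$, no ideal query is that close to its grid. In that case, induction on $t$ shows that the real and ideal runs coincide for every choice of valid answers.

The error conditional on a good pair is again at most $\mathbb E_\omega W+\beta/4$, and all computations take polynomial time. ∎

### A.3 Proof of Theorem 2

**(Step 1: construction.)** Let $k=\lfloor(n-1)/3\rfloor$ and $q=2^k$. Each distribution is indexed by a curve
$$c(u)=\kappa u^2+\zeta_1u+\zeta_0$$
over $\mathbb F_q$. Draw a mark $s\sim\mathrm{Bernoulli}(\gamma)$. If $s=1$, draw $u$ uniformly and set $v=c(u)$. Otherwise set $u=v=0$.

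- In $\mathcal P_\gamma$, the label is the last bit of $v$. The input contains $s$, $u$ and the other bits of $v$.
- In $\mathcal P'_\gamma$, the input is $(s,u,v,x')$ with $x'$ uniform in $\{0,1\}^k$. The label is $F_\kappa(x')$, where $F$ is a pseudorandom function family. Such families exist under our assumption [20, 21].

Inputs are padded with zeros to length $n$.

**(Step 2: learning.)** Take $M=n/\gamma$. Except with negligible probability, the clean sample has at least $0.9n$ marked examples, their values of $u$ are distinct, and at most $0.2n$ examples are replaced.

The true curve then contains at least $0.7n$ marked entries of $Z'$. Any other curve of degree at most two contains at most $0.2n+2$. Interpolating all triples and keeping the best curve recovers $c$, and hence the labeling function. This proves (a).

**(Step 3: hardness.)** Choose the curve uniformly, and let $P$ be its distribution. Obtain $z'$ from $z\sim P$ by resampling $v$ uniformly when $s=1$. The resulting law $P'$ does not depend on $(\zeta_0,\zeta_1)$.

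Consider the compensated run with $G_t(\phi)=P'\phi$. It is simply $A$ trained on $P'$ with nearest rounding. By (3), Proposition 1 and $\eta^\star=\omega(\gamma)$, the event $\mathcal E$ fails with negligible probability.

Given $\kappa$, the queries of the run are independent of $(\zeta_0,\zeta_1)$, and the values $c(u)$ are uniform and pairwise independent. For each query, $P\phi-P'\phi$ therefore has mean zero and variance at most $1/q$. By Chebyshev's inequality, all queries satisfy $|P\phi-P'\phi|\le\rho/8$, except with probability $64Tp/(q\rho^2)$.

The run is thus a valid execution on $P$, except with negligible probability. It suffices to bound from below the average loss of its clipped output $f$. After averaging over $(\zeta_0,\zeta_1)$, a test example has law $P'$ and is independent of $f$ given $\kappa$.

In $\mathcal P_\gamma$, the label of a marked example under $P'$ is a fair bit independent of the input. The average loss is at least $\gamma/8$.

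In $\mathcal P'_\gamma$, training and testing on $P'$ can be carried out in polynomial time with oracle access to $F_\kappa$. With a truly random function in its place, the expected loss is at least $\frac18(1-Tb/q)$. A distinguisher that accepts with probability equal to the test loss shows that the two expected losses differ negligibly. This proves (b). ∎

## Appendix B: Analysis of REBAR

### B.1 Proof of Lemma 1

Write $\|e\|_{\mathcal A}=\max_{a\in\mathcal A}\langle a,e\rangle$.

**Lemma 3 (Dictionary property).** *If $u\in[0,1]^N$ and $\|u\|_2^2\le\ell$, then for every $e\in\mathbb R^N$,*
$$\|e\|_{\mathcal A}\ge\frac16\sum_iu_i|e_i|.$$
*In particular, $\|e\|_{\mathcal A}\ge\|e\|_2/6$.*

*Proof.* Fix $g$, and let $e^{(j)}$ be the restriction of $e$ to the group $g^{-1}(j)$. Maximizing over $\sigma$ gives $\sum_j|X_j|$, where $X_j=\langle\chi,e^{(j)}\rangle$.

Four-wise independence gives $\mathbb EX_j^2=\|e^{(j)}\|_2^2$ and $\mathbb EX_j^4\le3\|e^{(j)}\|_2^4$. By Hölder's inequality, $\mathbb E|X_j|\ge\|e^{(j)}\|_2/\sqrt3$.

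Call a group *light* if the sum of $u_i^2$ over it is at most $3$. By Cauchy–Schwarz on each light group,
$$\|e\|_{\mathcal A}\ge\frac13\sum_{i\text{ in a light group}}u_i|e_i|.$$
For a fixed $i$ and random $g$, the other members of its group contribute at most $1$ in expectation. By Markov's inequality, its group is light with probability at least $1/2$. Averaging over $g$ proves the first claim. For the second, take $u_i=|e_i|/\|e\|_2$. ∎

*Contraction.* Let $e=v-\tilde v$. At an update, $\theta>3\xi$, and
$$\langle a,e\rangle\ge\theta-\xi,\qquad \|e\|_{\mathcal A}\le\theta+\xi\le4\theta/3.$$
Lemma 3 gives $\theta\ge\|e\|_2/8$. Hence
$$\Big\|e-\frac{\theta a}{N}\Big\|_2^2\le\|e\|_2^2-\frac{\theta(\theta-2\xi)}N\le\Big(1-\frac1{192N}\Big)\|e\|_2^2.$$
An update also requires $\sqrt N\|e\|_2\ge\langle a,e\rangle>2\xi$. Together these bound the number of rounds.

*Noise floor.* At termination, $\|e\|_{\mathcal A}\le4\xi$. Let $I=\{i:|e_i|\ge1/2\}$ and $s=\sum_{i\in I}|e_i|$. Rounding is exact outside $I$, so $\|\hat v-v\|_1\le2s$. Also $|I|\le2s$.

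If $I$ is nonempty, apply Lemma 3 with $u=\min\{1,\sqrt{\ell/|I|}\}\mathbf 1_I$. This gives
$$\min\{s,\sqrt{s\ell/2}\}\le24\xi.$$
Thus $s\le24\xi+1152\xi^2/\ell$. ∎

### B.2 Proof of Lemma 2

We use a code $\mathrm{Enc}:\mathcal Z\to\{\pm1\}^{n'}$, with $n'=O(n)$, that can be encoded and decoded from an $\alpha_0$ fraction of errors in polynomial time. Such codes exist for an absolute $\alpha_0>0$ [22]. The query is
$$\Phi_{a,j}(z)=\mathbf 1_{y=\bar y}\,a_{h(z)}\,\mathrm{Enc}(z)_j,\qquad a\in\mathcal A,\ j\in[n'].$$

Bucket $i$ holds $c_i\ge0$ copies of a single element $z_i$ of $S^{\bar y}$. Therefore $b\cdot S\Phi_{a,j}=\langle a,v^j\rangle$, where $v^j_i=c_i\mathrm{Enc}(z_i)_j$.

For each $j$, run Algorithm 1 with $\xi=4b\rho$ to obtain $\hat v^j$. Define $\epsilon_i=\frac1{n'}\sum_j|\hat v^j_i-v^j_i|$. Lemma 1 gives
$$\sum_i\epsilon_i=O(b\rho+b^2\rho^2/\ell).$$

For each bucket, let $\hat c_i$ be the lower median of $(|\hat v_i^j|)_j$. Decode the signs of $(\hat v_i^j)_j$ to an element $\hat z_i$, chosen arbitrarily if decoding fails. Put $\hat c_i$ copies of $\hat z_i$ in $\hat S$.

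At least half of the coordinates have error at least $|\hat c_i-c_i|$, so $|\hat c_i-c_i|\le2\epsilon_i$. If $c_i>0$ and $\hat z_i\ne z_i$, then more than $\alpha_0n'$ signs are wrong. Each wrong sign contributes error at least $c_i$, so $c_i\le\epsilon_i/\alpha_0$.

Bucket $i$ thus contributes at most $(2+2/\alpha_0)\epsilon_i$ to $\|\hat S-S^{\bar y}\|_1$. Summing over buckets completes the proof. ∎

### B.3 Proof of Theorem 3

Schedule the two labels alternately, and pad $A$ so that it always asks exactly $k$ queries. Algorithm 2 is then an alternating batch-query method with a fixed schedule. By Fact 1, it suffices to bound its error at tolerance $4\rho$. Set $C_0=2C_1+1$.

**(Step 1: the pool.)** Choose $J$ so that $B\ge\max\{4M^2/\beta,\ 2/(\beta\rho^2)\}$, and take $N\ge8Jb^2/\beta$. Except with probability $\beta/4$, the hash has no collision within any of the $2J$ recovery batches.

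Let $X_y$ be the true label-$y$ examples in the $J$ batches used for label $y$. The sizes $|X_0|$ and $|X_1|$ are independent binomials. Their sum has mean $B$ and variance at most $B/2$. By Chebyshev's inequality, it is within $\rho B$ of $B$ except with probability $\beta/4$.

For the analysis only, truncate $X_0$, or extend it with fresh label-$0$ examples, to length $B-|X_1|$. Combine it with $X_1$ and shuffle. The resulting list $Y$ has law $D^B$.

Outside the two failure events, Lemma 2 shows that the pooled output is within $\ell_1$ distance
$$2C_1B(\rho+b\rho^2/\ell)+\rho B\le\eta B$$
of $Y$, for all valid answers. Trimming or padding at most doubles this distance. For multisets of equal size, the number of replacements is half the $\ell_1$ distance. Hence some reordering of $Y'$ differs from $Y$ in at most $\eta B$ positions.

**(Step 2: subsampling.)** Let $\omega$ comprise the sample indices and coins of one copy of $A$. Let $V(Y',\omega)$ be its largest clipped loss over valid SQ answers, and put $\bar V(Y')=\mathbb E_\omega V(Y',\omega)$. The function $\bar V$ is invariant under reordering. Let $Y^\star$ maximize $\bar V$ among lists that differ from $Y$ in at most $\eta B$ positions.

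Define an adversary for $A$ as follows. Draw $Y$ and $M$ independent uniform indices. If the indices are distinct, take the corresponding entries of $Y$ and $Y^\star$ as $Z$ and $Z'$. Otherwise let $Z=Z'$ be a fresh sample. Then $Z\sim D^M$, and the number of differences is dominated by $\mathrm{Bin}(M,\min\{\eta,1\})$. This is an $\eta$-adversary, so
$$\mathbb E\bar V(Y^\star)\le\mathrm{err}(A,D)+\frac{M^2}{2B}\le\mathrm{err}(A,D)+\beta/8. \tag{8}$$

The actual pool $Y'$ may depend on the coins through the rounding. However, it takes at most $2^{(n+1)B}$ values. With $K=\lceil8(n+1)B/\beta^2\rceil$, inequality (4) gives
$$\mathbb E\max_{Y'}\Big(\frac1K\sum_jV(Y',\omega_j)-\bar V(Y')\Big)\le\beta/4. \tag{9}$$

**(Step 3: the queries.)** A query of $A$ is determined by its sample, its coins, and its earlier answers, which lie in $\Gamma$. All queries therefore belong to a fixed family $\mathcal Q'$ with $\ln|\mathcal Q'|$ polynomial.

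Apply Hoeffding's inequality with a union bound over $\mathcal Q'$, both labels, and all $Kk$ scheduled queries. Except with probability
$$4Kk|\mathcal Q'|\,e^{-J'b\rho^2/8},$$
every empirical average in step 4 of Algorithm 2 is within $\rho/2$ of its mean. A polynomial $J'$ makes this probability at most $\beta/4$. Outside this event, every answer given to $A$ has error at most $8\rho+\rho+\rho/2\le\tau$.

**(Step 4: the error.)** Outside the three failure events, convexity bounds the output loss by $\frac1K\sum_jV(Y',\omega_j)$. By (8) and (9), the maximum of this quantity over the pools allowed by Step 1 has expectation at most $\mathrm{err}(A,D)+3\beta/8$. The failure events add at most $\frac12\cdot\frac{3\beta}4$. The total is at most $\mathrm{err}(A,D)+\beta$.

The parameters $J,N,K,J'$ are polynomial in the stated quantities, and so is all computation outside $A$. ∎

## Appendix C: Proofs of the Corollaries

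In each proof, $\beta$ is a sufficiently small inverse polynomial.

**Corollary 1.** A method with batch size $b_\eta$ has $b\rho\ge\ln n$ and $\eta^\star\ge\eta$. By (3), condition (2) holds at noise rate $c\eta$ for a small constant $c$. Theorem 1 gives $\mathrm{bSGD}[b_\eta]\subseteq\mathrm{NSQ}[\eta]$.

Conversely, consider an $\mathrm{NSQ}(c\eta,\tau)$ method. Choose an inverse-polynomial
$$\rho\le\min\{1/16,\ \tau/10,\ \eta,\ c\eta/(2C_0)\}.$$
Then $b_\eta\rho^2\le3\eta\ln n$. Theorem 3 applies with $\ell=\lceil6C_0c^{-1}\ln n\rceil$, and $2^\ell$ is polynomial. Both directions preserve efficiency.

**Corollary 2.** Clip the output of a PAC method that uses $M$ examples. An $\eta$-adversary changes its sample with probability at most $\eta M$, so its error grows by at most $\eta M/2$. Since $\alpha<2$, some inverse-polynomial $\rho$ satisfies $C_0(\rho+b\rho^2)\le\beta/M$. Apply Theorem 3 with $\ell=1$. Conversely, a PAC learner can execute SGD using $Tb$ examples.

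**Corollary 3.** Since $\rho\le\eta^\star$, Theorem 3 with $\ell=\lceil\ln n\rceil$ gives the first simulation. If $b\rho=\omega(\log n)$, then $\rho=o(\eta^\star)$, and taking $\ell$ to be a large multiple of $\ln n$ gives any desired constant. The second simulation follows from Theorem 1(a) and (3).

**Corollary 4.** The inclusion follows from Corollary 1. Choose a power of two $\gamma\le1$ with $\gamma=\Theta(\eta_1)$. By Theorem 2(a) and Corollary 1, $\mathcal P_\gamma$ is efficiently learnable with batch size $b_{\eta_1}$. By Theorem 2(b), it is not learnable with $b_{\eta_2}$.

At fixed precision, set $\eta_i=b_i\rho^2/\ln n$ and choose $\gamma$ in the same way. Since $\rho=o(\gamma)$, Theorem 3 with $\ell$ a large multiple of $\ln n$ simulates the learner of Theorem 2(a) at batch size $b_1$. Theorem 2(b) excludes batch size $b_2$. ∎
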